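# Policy Gradient for Large-scale Linear Control Does Not Preserve Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of computing a policy gradient for the linear-quadratic regulator on a quantum computer depends on the condition number of the current closed loop. We ask whether a well-conditioned start keeps this number bounded, and show that it does not. We construct sparse plants with $m$ inputs, identity weights and identity initial covariance, on which exact, unconstrained policy gradient starts from a uniformly stable loop and reaches stability margin $m^{-\Omega(1)}$. On a single such instance, every constant step size either destabilizes the plant or needs $m^{\Omega(1)}$ iterations. From a start with polylogarithmic conditioning, the margin can fall to $m^{-1/4+\varepsilon}$. On a Hilbert space, the policy gradient flow can break down in finite time. Conversely, the condition number grows at most linearly in $m$, whatever the number of states.

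## 1 Introduction

Policy gradient improves a feedback gain without solving a Riccati equation, which makes it attractive for large control problems. For the linear-quadratic regulator (LQR), each step needs two Lyapunov equations, and the iterates converge linearly [2, 3, 4].

Clayton, Leng, Yang, Qiao, Lin and Wu [1] solve these Lyapunov equations on a quantum computer. They state an end-to-end cost of $\widetilde O(m^{1.5}n\varepsilon^{-1.5})$ for $n$ states and $m$ inputs. Among the suppressed factors is $\kappa^{11.5}$, where $\kappa$ is a Lyapunov condition number *at the current iterate*. The user controls this number at the start, but the algorithm pays for its largest value along the path.

The usual bound on that value comes from the decrease of the cost. The cost is a trace, so the bound grows with $n$. It allows many modes, each slightly suboptimal, to transfer their excess cost to one mode and nearly destabilize it. In this paper, we show that gradient descent can carry out such a transfer.

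**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\operatorname{Re}M=(M+M^\dagger)/2$. A matrix is $L$-sparse if each row and column has at most $L$ nonzero entries. The length of a word $w$ is $|w|$.

### 1.1 Problem Formulation

Consider $\dot x=Ax+Bu$ with weights $Q,R\succ0$ and initial covariance $I$. A gain $K\in\mathbb R^{m\times n}$ is *stabilizing* if $A_K=A-BK$ is Hurwitz. For such a gain, define $X=X(K)$ and $P=P(K)$ by
$$A_KX+XA_K^\top+I=0,\qquad A_K^\top P+PA_K+Q+K^\top RK=0.$$
The cost is $f(K)=\operatorname{Tr}P$, its minimizer is $K^*$, and $\nabla f(K)=2(RK-B^\top P)X$. *Policy gradient* with step size $\sigma$ is the iteration $K\leftarrow K-\sigma\nabla f(K)$. The *flow* is $\dot K=-\nabla f(K)$.

The condition number that [1] assigns to the first Lyapunov equation is $\kappa(K)=\|X(K)\|$. The *margin* $\mathfrak m(K)$ is the distance from the spectrum of $A_K$ to the imaginary axis. Testing that equation on a left eigenvector gives $\kappa\ge1/(2\mathfrak m)$.

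**Definition 1.** For $L\ge2$, an instance $(A,B,Q,R,K_0)$ is *$L$-conditioned* if $(A,B)$ is controllable, $K_0$ is stabilizing, and
$$\|A\|,\ \|B\|,\ \|Q^{\pm1}\|,\ \|R^{\pm1}\|,\ \|K_0\|,\ \kappa(K_0)\le L.$$

**Problem 1.** On $L$-conditioned instances, is $\kappa$ bounded along the policy gradient path by a function of $L$? Is there a step size, depending only on $L$, that keeps all iterates stabilizing?

### 1.2 Main Contributions

Both answers are negative. In the next two theorems, $m$ is sufficiently large and $n\ge m$ is arbitrary. The instances have $Q=I$, $R=I$, and $L$-sparse $A$ and $B$.

**Theorem 1.** *There are absolute constants $L$ and $\alpha>0$ with the following properties.*

*(a) For the flow, and for each step size $\sigma\le m^{-3\alpha}$, there is an $L$-conditioned instance whose path reaches a stabilizing gain with $\mathfrak m\le m^{-\alpha}$.*

*(b) There is one $L$-conditioned instance on which every step size $\sigma\ge m^{-3\alpha}$ produces a non-stabilizing iterate, and every smaller step size needs at least $m^{3\alpha}$ iterations to reach $\|K-K^*\|_F\le1/2$.*

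**Theorem 2.** *Fix $0<\varepsilon<1/4$. Part (a) holds with $\alpha=1/4-\varepsilon$ and $L=(\log m)^{O(1/\varepsilon)}$. Moreover, each step size $\sigma\ge m^{-3/4+3\varepsilon}$ produces a non-stabilizing iterate on some $L$-conditioned instance.*

A short argument shows that the loss is at most polynomial, and that it involves only the number of inputs.

**Proposition 3.** *On an $L$-conditioned instance, $f(K)\le f(K_0)$ implies*
$$\kappa(K),\ \|P(K)\|,\ \|K\|_F\le L^{O(1)}m.$$
*With a step size $(Lm)^{-O(1)}$, policy gradient reaches $\|K-K^*\|_F\le\varepsilon\le1$ in $(Lm)^{O(1)}\log(2/\varepsilon)$ iterations. This remains true if the gradients have relative Frobenius error at most $1/2$.*

| Result | Initial conditioning | Worst $\kappa$ on the path | Largest always-stabilizing step |
|---|---|---|---|
| Sublevel-set analysis [2] | $L$ | $\le L^{O(1)}n$ | $\ge(Ln)^{-O(1)}$ |
| Proposition 3 | $L$ | $\le L^{O(1)}m$ | $\ge(Lm)^{-O(1)}$ |
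| Theorem 1 | $O(1)$ | $\ge m^{\alpha}/2$ | $\le m^{-3\alpha}$ |
| Theorem 2 | $\operatorname{polylog}m$ | $\ge m^{1/4-\varepsilon}/2$ | $\le m^{-3/4+3\varepsilon}$ |

*Table 1: Dependence of policy gradient on dimension.*

For a large fixed $L$, the worst-case iteration count with the best constant step is therefore $m^{\Theta(1)}$ at constant accuracy. The factor $\kappa$ in [1] is harmless when $m$ is bounded, but it can contribute a power of $m$ in general.

**Corollary 4.** *There are bounded operators $A,B$ on separable Hilbert spaces, and a bounded exponentially stabilizing $K_0$, for which the solution of $\dot K=-2(K-B^\top P)X$ cannot be continued to time $1$ among bounded exponentially stabilizing gains.*

## 2 Related Work

**Convergence of policy gradient.** Fazel et al. [4] proved global convergence in discrete time. Mohammadi et al. [2] and Bu et al. [3] treated continuous time. Their constants depend on the initial cost. Along the *natural* gradient flow, $P(K)$ decreases in the semidefinite order, so the margin has a dimension-free lower bound. Zhang, Hu and Başar [5] use such monotonicity to preserve robustness constraints. Theorem 1 separates the ordinary gradient from the natural gradient in this respect.

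**Loss of stability.** The closest work is by Liu [6]. He shows that the flow can hit the stability boundary when the initial covariance is singular, and that added excitation of strength $\varepsilon$ gives a local minimum margin of order $\sqrt\varepsilon$. Thömmes et al. [7] exhibit loss of stability in linear-quadratic games. Our instances have one player and identity covariance, and the small margin is produced by dimension alone.

**Lower bounds.** Ziemann et al. [8] show that gradient estimates can have variance exponential in the dimension, using systems with exponentially large Riccati solutions. Our gradients are exact and the Riccati solutions in Theorem 1 are bounded. Li et al. [9] prove lower bounds for exact softmax policy gradient in finite Markov decision processes. We know of no earlier dimension-dependent lower bound for exact, unconstrained LQR policy gradient at bounded conditioning.

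**Quantum linear control.** Quantum algorithms for Riccati problems appear in [10], and BQP-completeness of LQR value problems in [11]. Our lower bounds concern the policy gradient iteration and do not restrict other quantum methods.

**Techniques.** Our elementary interaction is *spillover*: feedback that damps one mode removes damping from another [12]. The idea of engineering a cascade in a dissipative system follows Tao [13]. Constructing a trajectory backward from its nearly singular end is a familiar method in blow-up theory [14].

## 3 Preliminaries

### 3.1 LQR Estimates

For every stabilizing $K$, we have $P(K)\succeq P(K^*)$, and $K^*=R^{-1}B^\top P(K^*)$. By [2, Lemma 2] and [3, Lemma 3.5],
$$f(K)-f(K^*)=\operatorname{Tr}\big[(K-K^*)^\top R(K-K^*)X(K)\big]\le\kappa(K^*)\|R^{-1}\|\,\|RK-B^\top P(K)\|_F^2.\tag{1}$$
Testing the Lyapunov equation on an eigenvector of $X$, and then using $X$ as a Lyapunov function, gives
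$$\lambda_{\min}(X)\ge\frac1{2\|A_K\|},\qquad\|e^{tA_K}\|^2\le2\|A_K\|\,\kappa\,e^{-t/\kappa}.\tag{2}$$

### 3.2 Three Reductions

**Complex plants.** We build complex instances, with $\dagger$ in place of $\top$. Replacing each entry by its real $2\times2$ block doubles the dimensions. It preserves spectral norms, margins and the gradient formula.

**Padding.** Policy gradient acts separately on the summands of a direct sum. An instance with fewer than $m$ states and fewer than $m$ inputs can be padded to any size $n\ge m$. Add the controllable chain $A=-2I+(\text{lower shift})$, $B=e_1$, started at its optimal gain. This chain is $O(1)$-conditioned at the gain $0$, and hence at its optimum by Proposition 3. Then add zero columns to $B$ and zero rows to $K_0$.

**Passing to the flow.** Fix a plant. Suppose that for step sizes tending to zero there are runs of at most $1/\sigma$ steps that end at $K=0$, with $\|K\|$ and $\kappa(K)$ uniformly bounded. They lie in a compact set of stabilizing gains. By Arzelà–Ascoli, a subsequence converges to a flow trajectory that reaches $0$ by time $1$. Bounds on the initial conditioning pass to the limit.

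## 4 Oscillator Networks

Our plants are barely stable without feedback. We will find a well-conditioned gain from which policy gradient passes exactly through $K=0$.

### 4.1 Representation

A *network* consists of a range $r\in\{1,3\}$, an integer $N$, and a finite set of words of length at least $r$, called *nodes*. Each node has a colour $\chi\in\{1,\dots,q\}$ and a damping in $(0,2]$.

The state has one coordinate for each node. It has a further coordinate, a *sensor*, for each word obtained by deleting at most $r$ final letters from a node. Sensor $y$ *reads* node $yw$ when $|w|\le r$. Let $F$ have entry $(r+1)^{-1/2}$ at each such (sensor, node) position, and zeros elsewhere. Then $F^2=0$.

We require the colouring to be *compatible*:

> If $u$ and $uw$ are nodes with $0\le|w|\le r$, and two nodes $v,v'$ that share a sensor have $\chi(v)=\chi(u)$ and $\chi(v')=\chi(uw)$, then $v'=vw$.

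Let $\Pi_c$ project onto the nodes of colour $c$, let $\Pi=\sum_{c\ge1}\Pi_c$, and let $\Pi_0=I-\Pi$. Let $D_0$ be the diagonal matrix of dampings, extended by zero to the sensors. Put
$$J=\sum_{c=0}^q\mu_c\Pi_c,\qquad\mu_0=-10,\qquad\mu_c=10c\,\mathrm i\quad(c\ge1).$$
Thus colours are frequencies. The matrix $\hat B$ has a column $N^{-1/4}e_x$ for each coordinate $x$. It also has a column
$$\sqrt{2/r}\,\big(N^{-3|w|/4}e_u-N^{-|w|/4}e_{uw}\big)$$
for each pair of nodes $u,uw$ with $1\le|w|\le r$. The plant is
$$V=I+F,\qquad A=V(J-D_0)V^{-1},\qquad B=V\hat B,\qquad Q=I,\qquad R=I.$$
It is controllable because $B$ has full row rank. Its open-loop margin $\mathfrak m(0)$ is the least damping.

Set $W=\hat B\hat B^\dagger$ and $G=V^\dagger V$, and consider gains $K(H)=-\hat B^\dagger HV^\dagger$. The closed loop is similar to
$$M=V^{-1}A_KV=J-D_0+WHG.$$
The matrices $\hat X=V^{-1}XV^{-\dagger}$ and $\hat P=V^\dagger PV$ satisfy
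$$M\hat X+\hat XM^\dagger=-G^{-1},\qquad M^\dagger\hat P+\hat PM=-G-GH^\dagger WHG.\tag{3}$$
Substitution gives $\nabla f(K(H))=K(\Gamma(H))$, where $\Gamma(H)=2(\hat P+HG)\hat X$. A *backward orbit* is a sequence
$$H_0=0,\qquad H_k=H_{k-1}+\sigma\Gamma(H_k).\tag{4}$$
Policy gradient started at $K(H_k)$ reaches $0$ in $k$ steps.

### 4.2 Averaged Dynamics

Let $\mathcal E(Y)=\sum_{c\ge1}\Pi_cY\Pi_c$, and call $Y$ *resonant* if $\mathcal EY=Y$. We regard resonant matrices as acting on the nodes. Define
$$\mathcal R(H)=-\mathcal E(WHG),\qquad D(H)=D_0+\mathcal R(H).$$
Then
$$M=J-D(H)+Z,\qquad Z=WHG-\mathcal E(WHG),\qquad\mathcal EZ=0.$$
Since $V^{-1}=I-F$ and $\Pi F=0$, we have $\mathcal E(G^{-1})=\Pi$. Each node is read by $r+1$ sensors, so compatibility with empty $w$ gives $\mathcal EG=2\Pi$.

Let $S_we_u=e_{uw}$ when both words are nodes, and let $S_w$ vanish on all other coordinates. Then
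$$W=\Delta-\frac2r\sum_{1\le|w|\le r}N^{-|w|}(S_w+S_w^\dagger)$$
with $\Delta$ diagonal. Also $G_{uw,u}=g_w:=(r+1-|w|)/(r+1)$ for $1\le|w|\le r$. For resonant $Y$ and $\chi(u)=\chi(v)$, compatibility leaves only $v'=vw$ in the sum $\sum_{v'}Y_{uw,v'}G_{v'v}$. Hence $\mathcal E(S_w^\dagger YG)=g_w\mathcal E(S_w^\dagger YS_w)$. Likewise $\mathcal E(S_wYG)=g_w\mathcal E(S_wYS_w^\dagger)$. With $a_k=2(r+1-k)/(r(r+1))$, we obtain
$$\mathcal R(Y)=\underbrace{\sum_{1\le|w|\le r}\frac{a_{|w|}}{N^{|w|}}\mathcal E(S_w^\dagger YS_w)}_{\mathcal A(Y)}+\sum_{1\le|w|\le r}\frac{a_{|w|}}{N^{|w|}}\mathcal E(S_wYS_w^\dagger)-2\Delta Y.\tag{5}$$
The map $\mathcal A$ describes the effect of descendants on their ancestors. The other two terms will be small.

Fix a partition of the coordinates into *layers*. Let $\|Y\|_b$ be the spectral norm of the scalar matrix $(\|Y_{jj'}\|)_{j,j'}$ of layer-block norms. This norm is submultiplicative, is invariant under $\dagger$, and dominates $\|Y\|$, with equality for diagonal $Y$. It is not increased by $\mathcal E$, or by multiplying the blocks by scalars of modulus at most one.

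Call $H$ *$\delta$-admissible* if $\|H\|_b\le\delta^{3/4}$ and $D=D(H)$ satisfies $\|e^{-tD}\|_b\le e^{-\delta t/2}$ on the nodes for all $t\ge0$. Define
$$DX_D+X_DD^\dagger=\Pi,\qquad D^\dagger P_D+P_DD=\Pi,\qquad Y(D)=4P_DX_D.$$
Then $\|Y(D)\|_b\le4\delta^{-2}$. If $D$ is Hermitian, then $Y(D)=D^{-2}$.

**Lemma 5 (Averaging).** *There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge2$ bound $q$, $\|F\|_b$ and $\|W\|_b$. If $\delta\le\Lambda^{-C_0}$ and $H$ is $\delta$-admissible, then $K=K(H)$ is stabilizing, $\|K\|\le1$, and*
$$\|X(K)\|,\|P(K)\|\le\frac{\Lambda^{C_0}}\delta,\qquad\|\Gamma(H)\|_b\le5\delta^{-2},\qquad\|\mathcal R\Gamma(H)-\mathcal RY(D(H))\|_b\le\delta^{-7/4}.$$

**Lemma 6 (Instability).** *Let $\tilde D$ be real and diagonal on the nodes, and let $\gamma>0$ and $0<\beta\le1$. Suppose that some diagonal entry is below $-\gamma$, and that all are at distance at least $\beta$ from $-\gamma$. If $U$ is resonant, $\mathcal EZ=0$, $\|U\|\le\beta/2$ and $\|Z\|^2\le\beta$, then $J-\tilde D-U+Z$ is not Hurwitz.*

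Both lemmas are proved in Appendix B. Informally, the forward flow becomes $\dot D\approx-\mathcal A(D^{-2})$: each oscillator demands more damping, and its ancestors pay for it. The total cost still decreases, because most nodes are leaves and the leaves gain.

## 5 Two Cascades

### 5.1 Bounded Initial Conditioning

Fix a small constant $\eta$ and a large constant $N$, both chosen in Appendix C. Given a small $\bar\sigma$, put $\delta_0=(8\bar\sigma/9)^{1/3}$. Let $\ell$ be the least integer with $\delta_0e^{\eta(\ell-3)}\ge1$.

Take $r=3$. The nodes are the words over $\{1,\dots,N\}$ of lengths $3$ to $\ell$. Node $u$ has damping $\delta_0e^{\eta(|u|-3)}$. Its colour records $|u|\bmod7$ and its last three letters. Layers are given by word length.

To check compatibility, note that a shared sensor forces $|v'|-|v|\in[-3,3]$. The colours then give $|v'|=|vw|$. The shared sensor makes $v'$ and $vw$ agree before their last three letters, and the colours make those letters agree.

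**Proposition 7.** *There are absolute constants $L,C,\sigma_0$ such that, for $\bar\sigma\le\sigma_0$, this plant is $L$-sparse and has at most $\bar\sigma^{-C}$ real states and inputs. Moreover:*

*(i) For each $\sigma\le\bar\sigma$, policy gradient reaches $K=0$ from some $L$-conditioned start. The same holds for the flow, by time $1$.*

*(ii) From the start given for $\bar\sigma$, every step size with $|\sigma-\bar\sigma|\le\bar\sigma^C$ produces a non-stabilizing iterate.*

The proof is in Appendix C. The main difficulty is that errors grow along a backward orbit, and they must grow more slowly than the damping does. The range $r=3$ achieves this, because $(a_1,a_2,a_3)=(3,2,1)/6$ are Fejér weights.

### 5.2 Polylogarithmic Initial Conditioning

Fix $\nu\ge2$. Let $\ell$ be large, let $\lambda\in[\ell^\nu,\ell^{2\nu}]$, and put
$$N=\lceil(\ell\lambda)^4\rceil,\qquad d_j=\lambda^{j-\ell},\qquad\bar\sigma=3\lambda^2d_0^3.$$
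Take $r=1$ and a single layer. The nodes are the words
$$(0,1)(j_1,i_1)\cdots(j_p,i_p),\qquad p\ge0,\quad0<j_1<\dots<j_p\le\ell,\quad1\le i_1,\dots,i_p\le N.$$
There are $(N+1)^\ell$ of them. The *level* of a node is the first entry of its last letter, and level $j$ has damping $d_j$. The colour records the last letter and the level of the parent. The root has its own colour.

Nodes sharing a sensor are equal, siblings, or parent and child. If they have the same colour, they must be equal. Among the nodes sharing a sensor with $v'$, only its parent has the parent level recorded in $\chi(v')$. This proves compatibility.

**Proposition 8.** *For large $\ell$, this plant is $L$-sparse with $L=\lambda^{O(1)}$, and conclusion (i) of Proposition 7 holds. For $\sigma=\bar\sigma$, the iterate after $K=0$ is not stabilizing.*

The proof is in Appendix D.

### 5.3 Proofs of the Main Results

*Proof of Theorem 1.* Take $\alpha=1/(7C)$. For (a), use Proposition 7 with $\bar\sigma=m^{-3\alpha}$ and pad. The gain $0$ of the network has margin $\delta_0\le m^{-\alpha}$.

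For (b), cover $[m^{-3\alpha},\sigma_0]$ by $O(m^{3\alpha C})$ of the intervals in Proposition 7(ii). The direct sum of the corresponding instances has size $O(m^{6/7})$. Add two scalar instances with $A=0$, $B=b$ and $K_0=2$. For these, $K^*=1$ and $f'(K)=(1-K^{-2})/(2b)$.

With $b=\sigma_0/8$, every $\sigma\ge\sigma_0$ makes the first iterate negative, hence non-stabilizing. With $b=1$, each step from $K\ge1$ decreases $K$ by at most $\sigma/2$, so reaching $K\le3/2$ takes at least $1/\sigma$ steps. Now pad. ∎

*Proof of Theorem 2.* Take $\nu=1/\varepsilon$. The ranges of $\bar\sigma=3\lambda^{2-3\ell}$ for consecutive large $\ell$ overlap, so every sufficiently small $\bar\sigma$ occurs. The real dimensions are at most
$$8(N+1)^\ell\le\lambda^{(4+5/\nu)\ell}\le\bar\sigma^{-(4+6/\nu)/3}.$$
For $\bar\sigma\ge m^{-3/4+3\varepsilon}$, this is less than $m$. In that case $\ell\le\log m$, so $L=(\log m)^{O(1/\varepsilon)}$. Apply Proposition 8, using $d_0\le\bar\sigma^{1/3}$, and pad. The scalar instance above handles step sizes bounded away from zero. ∎

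*Proof of Corollary 4.* Take the Hilbert direct sum of the flow instances in Proposition 7 along a sequence $\bar\sigma\to0$. By (2), its initial gain is exponentially stabilizing. The vector field is locally Lipschitz in operator norm on the open set of such gains, and it preserves direct sums. So the solution is the direct sum of the finite-dimensional solutions. If it existed on $[0,1]$, then $\|X\|$ would be bounded there by continuity. But the summands reach $\kappa\ge\bar\sigma^{-1/3}/2$ by time $1$. ∎

## 6 Conclusion and Future Work

Policy gradient can pass through polynomially ill-conditioned closed loops even when both ends of its path are uniformly well conditioned. Polynomial dependence on the number of inputs is necessary and sufficient, both for the conditioning and for the constant-step iteration count.

**Limitations and Future Work.** The constants in Theorem 1 are not optimized: $L$ is large and $\alpha$ is small. For polylogarithmic starts, the best exponent for $\kappa$ lies between $1/4$ and $1$, and we do not determine it. The iteration lower bound does not cover line search. The instances are engineered, and we make no claim about typical plants.

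# Appendices

## A Proof of Proposition 3

By (2), $\|P(K_0)\|\le L^{O(1)}$. The same bound follows for $P(K^*)$ and $K^*$. The argument for (2), with $P(K^*)$ as the Lyapunov function, gives $\|e^{tA_{K^*}}\|\le L^{O(1)}e^{-t/L^{O(1)}}$. In particular $\kappa(K^*)\le L^{O(1)}$.

Since $K_0-K^*$ has rank at most $m$, (1) gives $g:=f(K_0)-f(K^*)\le L^{O(1)}m$. Suppose $f(K)\le f(K_0)$, and put $\Theta=K-K^*$. The matrix $P(K)-P(K^*)\succeq0$ has trace at most $g$, which bounds $\|P(K)\|$. By (1) and (2),
$$\|\Theta\|_F^2\le2Lg\|A_K\|\le L^{O(1)}m(1+\|\Theta\|_F),$$
which bounds $\|K\|_F$. Next,
$$e^{tA_K}=e^{tA_{K^*}}-\int_0^te^{(t-s)A_{K^*}}B\Theta e^{sA_K}\,ds,\qquad\int_0^\infty\|\Theta e^{sA_K}\|_F^2\,ds\le Lg.$$
Young's convolution inequality gives $\kappa(K)^{1/2}\le\kappa(K^*)^{1/2}+L^{O(1)}\sqrt g$.

On this compact sublevel set, both inverse Lyapunov operators have Frobenius-induced norm at most $\int_0^\infty\|e^{tA_K}\|^2dt\le(Lm)^{O(1)}$. Differentiating the gradient formula therefore bounds the Hessian by some $\beta=(Lm)^{O(1)}$. By the descent lemma, a step of size $\sigma=1/(5\beta)$ with relative gradient error at most $1/2$ lowers $f$ by at least $\sigma\|\nabla f\|_F^2/4$. Finally, (1) and (2) give
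$$(Lm)^{-O(1)}\|\Theta\|_F^2\le f(K)-f(K^*)\le(Lm)^{O(1)}\|\nabla f(K)\|_F^2.$$
The iteration bound follows. ∎

## B Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* All norms are $\|\cdot\|_b$, and $\lesssim$ hides a factor $\Lambda^{O(1)}$. We have $\|Z\|\lesssim\delta^{3/4}$ and $\|D\|\le3$. Suppose $MT+TM^\dagger=-\Omega$, and write $T'=\mathcal ET$ and $T''=T-T'$.

Every block $\Pi_cT\Pi_{c'}$ of $T''$ has $|\mu_c+\bar\mu_{c'}|\ge10$. In the equation for that block, the terms containing $D$ contribute at most $6$ times its norm. Hence
$$\|T''\|\lesssim\|\Omega\|+\delta^{3/4}\|T\|.$$
Since $\mathcal E(ZT')=\mathcal E(Z)T'=0$, the resonant part of the equation is
$$DT'+T'D^\dagger=\mathcal E\Omega+\mathcal E(ZT''+T''Z^\dagger).$$
The operator on the left has inverse $\mathcal I(\cdot)=\int_0^\infty e^{-tD}(\cdot)e^{-tD^\dagger}dt$, of norm at most $1/\delta$. Thus
$$\|T'-\mathcal I\mathcal E\Omega\|\lesssim\delta^{-1/4}\|T''\|\lesssim\delta^{-1/4}\|\Omega\|+\delta^{1/2}\|T\|.$$
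For large $C_0$, the terms in $\|T\|$ can be absorbed, giving
$$\|T\|\lesssim\delta^{-1}\|\Omega\|,\qquad\|T-\mathcal I\mathcal E\Omega\|\lesssim\delta^{-1/2}\|\Omega\|.\tag{6}$$

The same estimates hold with $sZ$ in place of $Z$, for $0\le s\le1$. If $J-D+sZ$ had an imaginary eigenvalue with eigenvector $v$, then $T=vv^\dagger$ would contradict (6) with $\Omega=0$. Since $J$ commutes with $D$, the matrix $J-D$ is Hurwitz. By continuity, so is $M$.

Apply (6) and its adjoint version to (3). Using $\mathcal E(G^{-1})=\Pi$, $\mathcal EG=2\Pi$ and $\|GH^\dagger WHG\|\lesssim\delta^{3/2}$, we obtain
$$\|\hat X-X_D\|+\|\hat P-2P_D\|\lesssim\delta^{-1/2}.$$
Hence $\|\Gamma(H)-Y(D)\|\lesssim\delta^{-3/2}$. All the claims follow for large $C_0$. ∎

*Proof of Lemma 6.* It suffices to show that no eigenvalue of $J-\tilde D+s(Z-U)$, $0\le s\le1$, lies on the line $\operatorname{Re}\zeta=\gamma$. Suppose $\zeta$ is one, with eigenvector $v$. Choose $c\ge1$ with $10c$ nearest to $\operatorname{Im}\zeta$, and write $v'=\Pi_cv$ and $v''=v-v'$.

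Outside colour $c$, the diagonal entries of $\zeta-J+\tilde D$ have modulus at least $5$. Hence $3\|v''\|\le\|Z\|\|v'\|$. Inside colour $c$, they have modulus at least $\beta$, and $\Pi_cZ\Pi_c=0$. Therefore
$$\tfrac\beta2\|v'\|\le\|Z\|\|v''\|\le\tfrac\beta3\|v'\|.$$
So $v=0$, a contradiction. ∎

## C Proof of Proposition 7

Here $\Lambda=N^{O(1)}$, and $A,B$ have norm and sparsity $N^{O(1)}$. On resonant matrices,
$$\mathcal A=a(\Phi),\qquad a(z)=\frac{3z+2z^2+z^3}6,\qquad\Phi(Y)=\frac1N\sum_{i=1}^N\mathcal E(S_i^\dagger YS_i).$$
Since $\|\Phi(Y)_{jj'}\|\le\|Y_{j+1,j'+1}\|$, both $\Phi$ and $\mathcal A$ are contractions for $\|\cdot\|_b$. The map $Y\mapsto\sum_{|w|=k}S_wYS_w^\dagger$ is also a contraction, since these $S_w$ have orthogonal ranges and shift all layers by $k$. Finally, $\|\Delta\|\le5N^{-1/2}$. By (5),
$$\|\mathcal R-\mathcal A\|\le11N^{-1/2}\quad\text{on resonant matrices}.\tag{7}$$
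In Sections C.1–C.3, implied constants are independent of $N$ and $\eta$, and $\eta\le10^{-3}$.

### C.1 Reference orbit

Fix $\sigma\le\bar\sigma=\frac98\delta_0^3$. For all $j\ge3$, define positive numbers by
$$d_j(0)=\delta_0e^{\eta(j-3)},\qquad d_j(k)-\sigma d_j(k)^{-2}=d_j(k-1).$$
Let $\bar D_k$ equal $d_j(k)$ on the nodes of layer $j$, and put $\delta_k=d_3(k)$. The map $\phi(d)=d-\sigma d^{-2}$ is increasing. It satisfies $\phi(e^\eta d)\ge e^\eta\phi(d)$, and $\phi(3d/2)\ge d$ for $d\ge\delta_0$. Consequently,
$$1\le\frac{d_{j+1}(k)}{d_j(k)}\le e^\eta,\qquad\tau_k:=\frac\sigma{\delta_k^3}=1-\frac{\delta_{k-1}}{\delta_k}\le\frac13\quad(k\ge1).\tag{8}$$
Also $\delta_k^3\ge\delta_{k-1}^3+\sigma$. On the last three layers, $d_j(k)^{-2}\le2$. Together with (8), this gives
$$\|\mathcal A(\bar D_k^{-2})-\bar D_k^{-2}\|_b\le6\eta\delta_k^{-2}+2.\tag{9}$$

For resonant $U$ with $\|U\|_b\le\delta_k/2$, the Neumann series for $X_D$ and $P_D$ give
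$$Y(\bar D_k+U)=\bar D_k^{-2}-\mathcal L_kU+O(\delta_k^{-4}\|U\|_b^2).\tag{10}$$
To compute $\mathcal L_k$, put $x=d_j(k)$ and $y=d_{j'}(k)$. The first variation of $(X_D)_{jj'}$ is $-\big(U_{jj'}/y+(U^\dagger)_{jj'}/x\big)/(2x+2y)$. For $P_D$, exchange $U$ and $U^\dagger$. Therefore
$$(\mathcal L_kU)_{jj'}=\frac{2(xy)^{-1}U_{jj'}+(x^{-2}+y^{-2})(U^\dagger)_{jj'}}{x+y}.$$
This map is real-linear. Shifting both layers by at most three changes each coefficient by a factor $1+O(\eta)$. Hence
$$\|\sigma\mathcal L_k\|\le2\tau_k,\qquad\|[\mathcal A,\sigma\mathcal L_k]\|=O(\eta\tau_k).\tag{11}$$

### C.2 Linear stability

Let $\mathcal M_k=(I+\sigma\mathcal A\mathcal L_k)^{-1}$.

**Lemma 9.** *For $\eta$ below an absolute constant,*
$$\|\mathcal M_k\cdots\mathcal M_{h+1}\|=O\big((\delta_k/\delta_h)^{7/8}\big)\qquad(0\le h<k).$$

*Proof.* Put $\rho=\delta_k/\delta_h=\prod_{t=h+1}^k(1-\tau_t)^{-1}$. Expand each factor in its Neumann series. In a term $\mathcal A\mathcal L_{t_1}\cdots\mathcal A\mathcal L_{t_p}$, move every $\mathcal A$ to the right. This takes at most $p^2=O((5/4)^p)$ swaps. By (11), the total error is at most
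$$O(\eta)\prod_t(1-\tfrac52\tau_t)^{-1}=O(\eta\rho^5),$$
because $(1-\tau)^5\le1-\frac52\tau$ on $[0,\frac13]$.

The maps $\Phi$ and $\mathcal L_t$ preserve the Hermitian matrices and the skew-Hermitian matrices. On these two spaces, $\mathcal L_t$ multiplies block $(j,j')$ by
$$s_t^+=\frac{x+y}{x^2y^2}\qquad\text{and}\qquad s_t^-=-\frac{(x-y)^2}{x^2y^2(x+y)},$$
respectively, where $x=d_j(t)$ and $y=d_{j'}(t)$. On each space, the reordered series is $\sum_p\mathcal C_p\Phi^p$. Here $\mathcal C_p$ multiplies block $(j,j')$ by the $p$th Taylor coefficient of
$$\psi^\pm(z)=\prod_{t=h+1}^k\big(1+\sigma s_t^\pm a(z)\big)^{-1}.$$

For $|z|=1$, Fejér's identity gives
$$\operatorname{Re}a(z)=\tfrac1{12}\big(|1+z+z^2+z^3|^2-4\big)\ge-\tfrac13.$$
Hence $\operatorname{Re}a\ge-3/8$ and $|a|\le1.04$ on the disc $|z|\le1.01$. Since $0\le\sigma s_t^+\le2\tau_t$, on this disc we have
$$|\psi^+|\le\prod_t(1-\tfrac34\tau_t)^{-1}\le\prod_t(1-\tau_t)^{-3/4}=\rho^{3/4}.$$

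For the skew part, take $j\le j'$, so that $x\le y$. At step $t$, the ratio $d_j/d_{j'}\in(0,1]$ increases by at least
$$\sigma\frac{y^3-x^3}{x^2y^4}\ge\sigma|s_t^-|.$$
Thus $\sum_t\sigma|s_t^-|\le1$. Each summand is at most $\tau_t/2\le1/6$, so $|\psi^-|\le e^2$.

Cauchy's estimate gives $\|\mathcal C_p\|\le e^2\rho^{3/4}1.01^{-p}$. Therefore
$$\|\mathcal M_k\cdots\mathcal M_{h+1}\|=O(\rho^{3/4}+\eta\rho^5).$$
Choose $\rho_0$ large and then $\eta$ small, so that this bound is at most $\rho^{7/8}$ for $\rho\in[\rho_0,\frac32\rho_0]$. By (8), any interval of steps splits into windows with ratios in this range and one remainder with ratio below $\rho_0$. Multiplying the bounds proves the lemma. ∎

### C.3 Exact orbit

Choose a small absolute constant $\xi$. Then choose $\eta\le\xi^2$ as in Lemma 9, and $N\ge(100/\eta)^2$. Put $\bar\delta=\min(\xi^8,\Lambda^{-C_0})$. As long as $\delta_k\le\bar\delta$, we construct a backward orbit with $H_k$ in the compact convex set
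$$\mathcal B_k=\{H:\ \|H\|_b\le5\delta_k,\ \ \|D(H)-\bar D_k\|_b\le\xi\delta_k\}.$$

Let $H\in\mathcal B_k$ and $U=D(H)-\bar D_k$. The Dyson series gives $\|e^{-tD(H)}\|_b\le e^{-(1-\xi)\delta_kt}$, so $H$ is $\delta_k$-admissible. Lemma 5, (7), (9) and (10) yield
$$\mathcal R\Gamma(H)=\bar D_k^{-2}-\mathcal A\mathcal L_kU+E,\qquad\|E\|_b=O(\xi^2\delta_k^{-2}).\tag{12}$$

Suppose $H_0,\dots,H_{k-1}$ have been constructed. Their errors satisfy $U_0=0$ and $U_t=\mathcal M_t(U_{t-1}+\sigma E_t)$. Since $\sigma\delta_t^{-2}=\delta_t-\delta_{t-1}$, Lemma 9 and (8) give
$$\|U_{k-1}\|_b\le O(\xi^2)\,\delta_{k-1}^{7/8}\sum_{1\le t<k}\frac{\delta_t-\delta_{t-1}}{\delta_t^{7/8}}=O(\xi^2\delta_{k-1}).$$
By (7) and (9), $\mathcal B_k$ therefore contains $H_{k-1}+\sigma\bar D_k^{-2}$, so it is nonempty. For $H\in\mathcal B_k$, put $H'=H_{k-1}+\sigma\Gamma(H)$. Then
$$\|H'\|_b\le5\delta_{k-1}+5\sigma\delta_k^{-2}=5\delta_k,$$
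and (11) and (12) give
$$\|D(H')-\bar D_k\|_b\le\big(\tfrac23\xi+O(\xi^2)\big)\delta_k\le\xi\delta_k.$$
Brouwer's theorem supplies a fixed point $H_k$, which satisfies (4).

Stop at the last $k$ with $\delta_k\le\bar\delta$. Then $\delta_k\ge2\bar\delta/3$ and $k\sigma\le\delta_k^3\le1$. By Lemma 5, the start $K(H_k)$ is $L$-conditioned for an absolute $L$. Along the orbit, $\|K\|\le1$ and $\kappa\le\Lambda^{C_0}/\delta_0$, so Section 3.2 gives the statement for the flow. The dimensions are $O(N^\ell)$, with $\ell\le4+\eta^{-1}\log(1/\delta_0)$. This proves the size bound and (i).

### C.4 Leaving the stabilizing set

From now on, $N$ and $\eta$ are fixed constants. Take $\sigma=\bar\sigma$. The iterate after $0$ is $K(H)$ with $H=-\bar\sigma\Gamma(0)$. By Lemma 5 and (7), for small $\delta_0$,
$$D(H)=\tilde D+U,\qquad\tilde D=D_0-\bar\sigma\mathcal A(D_0^{-2}),\qquad\|U\|\le\tfrac98\big(11N^{-1/2}+\delta_0^{1/4}\big)\delta_0\le\frac{\eta\delta_0}5,$$
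and $\|Z\|=O(\delta_0)$. The matrix $\tilde D$ is a scalar $\tilde d_j$ on each layer. We have $\tilde d_3\le(1-\frac98e^{-6\eta})\delta_0\le-\delta_0/10$. Since $\mathcal A(D_0^{-2})$ is nonincreasing across layers, $\tilde d_{j+1}-\tilde d_j\ge\eta\delta_0$. Lemma 6 applies with $\beta=\eta\delta_0/2$ and $\gamma=-\tilde d_3-\beta$. It still applies if the gain is perturbed by at most $\delta_0^2$ in norm.

It remains to vary the step size. The inverse Lyapunov operators at $K(H_t)$ are positive maps, so their spectral-induced norms are at most $\|X\|$ and $\|P\|$. Both are $O(1/\delta_t)$. On a ball around $K(H_t)$ whose radius is a small constant times $\delta_t$, the gradient is therefore $O(\delta_t^{-2})$ and is $O(\delta_t^{-3})$-Lipschitz.

Run step size $\sigma$ from the start given for $\bar\sigma$. While the run stays in these balls, deviations are amplified by at most $O(1)\prod_t(1+O(\tau_t))=\delta_0^{-O(1)}$. There are at most $1+1/\bar\sigma$ steps, so every deviation is at most $|\sigma-\bar\sigma|\,\bar\sigma^{-O(1)}$. For large $C$ this is at most $\delta_0^2$. By induction the run stays in the balls, and (ii) follows. ∎

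## D Proof of Proposition 8

Here $o(1)$ refers to $\ell\to\infty$, uniformly in the other parameters. We have $q\le N\ell^2+1$. The parameter $\Lambda$, and the norm and sparsity of $A$ and $B$, are $\lambda^{O(1)}$. Also $\|\Delta\|\le(2\ell+3)N^{-1/2}$, and the $S_w$ have orthogonal ranges. By (5), $\|\mathcal R-\mathcal A\|=o(\lambda^{-2})$ on resonant matrices.

Colour determines level, so resonant matrices are block diagonal by level. Each node of level $j$ has exactly $N$ children at each level $j'>j$. Thus
$$\mathcal A(Y)_j=\sum_{j'>j}\Phi_{jj'}(Y_{j'}),$$
where each $\Phi_{jj'}$ is unital and completely positive, hence a contraction.

The integral formulas for $X_D$ and $P_D$ give two bounds, for scalars $g>0$ and $0\le\xi\le1/10$:
$$\operatorname{Re}D\succeq g\ \Rightarrow\ \|Y(D)\|\le g^{-2},\qquad\|D-g\|\le\xi g\ \Rightarrow\ \|Y(D)-g^{-2}\|\le3\xi g^{-2}.\tag{13}$$

**Stages.** Choose an absolute integer $C_1\ge20$ with $\lambda^{-C_1}\le\Lambda^{-C_0}$. For $0\le h\le\ell-C_1$, let $T_h$ be the multiple of $\sigma$ nearest to $\lambda^{9/2}d_h^3$, and put $T_{-1}=0$. Since $\sigma\le\bar\sigma$, rounding changes $T_h$ by a factor $1+o(1)$. Stage $h$ consists of the times $t=k\sigma\in(T_{h-1},T_h]$.

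Put $g_h(t)=d_h+t\,d_{h+1}^{-2}$. For $t$ in stage $h$, let $\mathcal B_t$ be the compact convex set of $H$ for which $D=D(H)$ satisfies:

1. $\|D_j-d_j\|\le\lambda^{-1/4}d_j$ for $j>h$;
2. $\|D_h-g_h(t)\|\le g_h(t)/10$;
3. $\operatorname{Re}D_j\succeq\frac14\sqrt\lambda\,d_{h+1}$ for $j<h$;
4. $\|H\|\le d_h^{3/4}$.

These conditions imply $\operatorname{Re}D\succeq d_h/2$, so such an $H$ is $d_h$-admissible.

**Velocities.** For $H\in\mathcal B_t$, (13) shows that $Y=Y(D)$ satisfies
$$Y_j=(1+o(1))d_j^{-2}\ \ (j>h),\qquad\operatorname{Re}Y_h\succeq0,\qquad\|Y_h\|\le2g_h(t)^{-2},$$
and $\sum_{j<h}\|Y_j\|\le16\ell\lambda^{-1}d_{h+1}^{-2}=o(d_{h+1}^{-2})$. Write $v=\mathcal R\Gamma(H)=\mathcal AY+e$. Since $d_h^{1/4}\le\lambda^{-5}$, Lemma 5 gives
$$\|e\|=o(\lambda^{-2})\big(g_h(t)^{-2}+d_{h+1}^{-2}\big)=o(d_{h+1}^{-2}).\tag{14}$$
It follows that $v_\ell=e_\ell$ and
$$v_j=(1+o(1))d_{j+1}^{-2}+e_j\quad(h\le j<\ell),\qquad\operatorname{Re}v_j\succeq\tfrac12d_{h+1}^{-2}\quad(j\le h).\tag{15}$$
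Moreover, $\sum_t\sigma g_h(t)^{-2}\le\int_0^\infty g_h^{-2}\,dt=\lambda d_{h+1}$, and $T_hd_{h+1}^{-2}=O(\lambda^{3/2}d_{h+1})$. Summing (14) over stages $0,\dots,h$ gives
$$\sum\sigma\|e\|=o(\lambda^{-1/2}d_{h+1}).\tag{16}$$

**Exact orbit.** Suppose a backward orbit has been constructed in these sets before time $t=k\sigma$, which lies in stage $h$. For $H\in\mathcal B_t$, put $H'=H_{k-1}+\sigma\Gamma(H)$. The change in $D$ from $H_0=0$ to $H'$ is the sum of $\sigma v$ over the earlier steps and the current one. We check the four conditions for $H'$.

1. For $j>h$, (15) and (16) bound the displacement by $2T_hd_{h+2}^{-2}+o(\lambda^{-1/2}d_{h+1})=O(\lambda^{-1/2}d_j)$.
2. For $j=h$, the main terms in (15) sum to $(1+o(1))\,t\,d_{h+1}^{-2}$. Errors from earlier stages total $o(d_h)$ by (16). Errors from stage $h$ total $o(t\,d_{h+1}^{-2})$ by (14).
3. For $j<h$, the real part is positive at time $T_{h-2}$. By (15), it increases during stage $h-1$ by at least $\frac12(T_{h-1}-T_{h-2})d_h^{-2}=(\frac12+o(1))\sqrt\lambda\,d_{h+1}$. It does not decrease during stage $h$.
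4. By Lemma 5, $\|H'\|\le5\sum_{j\le h}T_jd_j^{-2}=O(\lambda^{9/2}d_h)\le d_h^{3/4}$.

Thus $H'\in\mathcal B_t$. The same checks apply if the current $\Gamma(H)$ is replaced by $Y(D)$ for a diagonal $D$ satisfying conditions 1–3. This shows that $\mathcal B_t$ is nonempty. Brouwer's theorem now extends the orbit.

At the end of stage $\ell-C_1$, the elapsed time is at most $1$. Lemma 5 gives $\|K\|\le1$ and $\kappa(K)\le\Lambda^{C_0}\lambda^{C_1}=\lambda^{O(1)}$. This is the required start. Along the orbit $\kappa\le\Lambda^{C_0}/d_0$, so Section 3.2 gives the statement for the flow.

**The next iterate.** The point $H=0$ satisfies conditions 1–4 with $h=t=0$. Since $\bar\sigma d_1^{-2}=3d_0$, (14) and (15) give
$$D(-\bar\sigma\Gamma(0))=\tilde D+o(d_0),$$
where $\tilde D$ equals $-2d_0$ at the root and $d_j$ on each level $j\ge1$. Also $\|Z\|\le\lambda^{O(1)}d_0$, so $\|Z\|^2\le d_0$ for large $\ell$. Lemma 6, with $\gamma=\beta=d_0$, shows that this iterate is not stabilizing. ∎
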